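# Collusion Thresholds for Incentive Compatible Data Analysis with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Competing parties who analyze their data jointly may lie about their inputs in order to learn the result exclusively. A function is deterministically noncooperatively computable (DNCC) if no misleading lie lets the liars recover the true result with certainty. Kantarcioglu and Jiang showed that some basic tasks are DNCC even if all but one of the $n$ parties collude, using unbounded inputs. We determine how much of this guarantee is available when true and reported inputs are bounded. For inputs in $\{0,\dots,q\}$, the largest $n$ for which some nonconstant monotone function resists $n-1$ colluders is $\Theta(2^q/q^{3/2})$ as $q$ grows. This order is attained by a rounded sum, built from a binary word whose sliding windows meet Sperner's bound up to a constant factor. For every $q$, a nonconstant monotone DNCC function requires the honest parties to hold $(1-o(1))\log_2\log_2 n$ input bits in total, and $(1+o(1))\log_2\log_2 n$ bits suffice for one that is within 1 of the sum. For the exact mean of binary records, with private database sizes between 1 and a fixed $q\ge2$, the least sufficient number of honest parties is $(2+o(1))\sqrt{n/q}$.

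**Index Terms**—Noncooperative computation, collusion, secure multiparty computation, antichains

## 1 Introduction

Secure multiparty computation lets competitors compute a statistic of their combined data without disclosing the data. It does not make them submit their true data. When the statistic is a sum, a party can report a false value, correct the announced total in private, and leave everyone else with a wrong answer.

Kantarcioglu and Jiang [10] studied which data analysis tasks discourage this behavior in the model of Shoham and Tennenholtz [12]. They allowed one adversary to control $n-1$ of the $n$ parties. Their reduction to two parties [10, Theorem 3.2] shows that the mean with a private sample size and the support test of association rule mining both resist such an adversary. They also proposed ending other tasks with an incentive compatible filter.

The reduction requires that the pooled input of a coalition be a legal input for a single party. This fails when each party's count or database size has a known bound, as it does in a protocol with fixed input lengths. A bound restricts the available lies, but it also reduces the liars' uncertainty about the honest data.

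**Example 1.1.** Four banks each audit between 1 and 10 accounts and compute the overall fraction found fraudulent. The audit sizes are private. Three banks collude. They have audited 14 accounts, all clean, but report 30 clean accounts. If the announced fraction is $1/12$, the fourth bank must have found 3 fraudulent accounts out of 6, so the true fraction is $3/20$. Theorem 4.1 shows that every nonzero announcement can be decoded in this way. An announcement of zero is already correct.

Thus the number of parties matters once inputs are bounded. We ask how much collusion the standard tasks tolerate, and how much could be tolerated by the best possible choice of function.

### 1.1 Our Contributions

Let $h$ be the number of honest parties. In the first three results, inputs are counts in $\{0,\dots,q\}$. Logarithms are to base 2.

1. **One honest party.** If a nonconstant monotone function resists $n-1$ colluders, then $n\le 15\cdot 2^q/q^{3/2}$. If $2\le n\le 2^{-12}\cdot2^q/q^{3/2}$, a monotone rounding of the sum resists them (Theorems 3.4 and 5.1).
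2. **Several honest parties.** Let $B=h\log(q+1)$ and let $n$ be large. A nonconstant monotone function can resist $n-h$ colluders only if $B>\log\log n-\log\log\log n$. If $B\ge\log\log n+\log\log\log n+10$, some monotone function within 1 of the sum resists them (Theorem 3.3 and Corollary 5.4).
3. **Filters of the sum.** Functions of the sum alone need exponentially more honest parties. For fixed $q$, the threshold is $hq=\log n+\frac12\log\log n+O(1)$ for nonconstant monotone filters. It is $hq=(1+o(1))\log n/\log\log n$ for arbitrary filters with error at most $hq$ (Theorems 5.1 and 5.2).
4. **The mean.** For the exact mean of binary records with private sizes in $\{1,\dots,q\}$, where $q\ge2$, the threshold is $hq=(2+o(1))\sqrt{(n-h)q}$ (Theorem 4.1).

As in [10], the parties care about the exact value of the agreed function. When that function approximates the sum, a liar can still estimate the sum by subtraction, and we do not claim to prevent this.

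Section 2 reviews earlier work and the model. Section 3 proves the general lower bounds and the combinatorial theorem needed to match them. Section 4 treats the mean and the support test, and Section 5 constructs incentive compatible versions of the sum. Section 6 concludes.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $n,\ h$ | numbers of parties and of honest parties, $1\le h<n$ |
| $q$ | bound on one party's count or database size |
| $L=hq$ | largest total of the honest parties |
| $m=(q+1)^h$ | number of honest count vectors |
| $B=\log m$ | number of honest input bits |

## 2 Related Work and Background

We first describe the closest results and the sources of our techniques, and then state the model.

### 2.1 Incentives and Techniques

Shoham and Tennenholtz [12] introduced noncooperative computation and characterized the Boolean functions that resist a single liar. Ashlagi et al. [1] studied group deviations under a different definition. We use the definition of [10], in which one adversary sees all inputs of the coalition. Gafni and Tennenholtz [8] attack the mean by submitting data twice, whereas our attack uses one submission. Brânzei et al. [5] design mechanisms that give different outputs to different parties. We know of no earlier bounds on the collusion tolerance of the best monotone function in terms of the input size.

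Our main construction is a word whose windows are pairwise incomparable. Blanca and Godbole [4] construct cyclic words whose windows list all strings with weights in a given interval. They also observe that windows of a single weight, the obvious antichain, force a very short period. Lemma 3.5 adapts their Euler circuit argument. We combine it with a synchronization marker [9] and a one-bit Berger check [2].

Robust positioning sequences [3], [6] also separate related codewords by markers. Their windows are far apart in Hamming distance, which does not imply incomparability.

Theorem 5.3 applies a linear map and then a random function. Cohen and Shinkar [7] used this method to obtain extractors for bit-fixing sources with $(1+o(1))\log\log n$ free bits.

### 2.2 Noncooperative Computation

Each party reports an element of a domain $D$ to a trusted party, which announces the value of $f:D^n\to\mathbb R$ on the reports. Every element of $D^n$ is a possible true input.

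**Definition 2.1 [10].** *The function $f$ is $(n,t)$-DNCC if there is no coalition $S$ with $|S|\le t$, true input $u\in D^S$, report $u'\in D^S$, and map $g$ such that*

- *$g(f(u',y))=f(u,y)$ for every input $y$ of the other parties, and*
- *$f(u',y)\ne f(u,y)$ for some $y$.*

The map $g$ may depend on $u$ and $u'$. Except in Section 4.1, we take $D=\{0,\dots,q\}$ with $q\ge1$. A function is *monotone* if it is nondecreasing in each coordinate. A *filter* is a function $\varphi(x_1+\dots+x_n)$. The *error* of $f$ is $\max_x|f(x)-\sum_i x_i|$.

We use Sperner's theorem [13]: a family of subsets of an $L$-element set, none containing another, has at most $\binom{L}{\lfloor L/2\rfloor}\le 2^L/\sqrt L$ members. Such a family is called an *antichain*.

## 3 Characteristics of DNCC Functions on Bounded Domains

Fix a set $H$ of honest parties. Each input $u$ of the other parties gives a *row* $f_u:y\mapsto f(u,y)$, defined on $D^H$. We say that $f_{u'}$ *determines* $f_u$ if $f_{u'}(y)=f_{u'}(y')$ always implies $f_u(y)=f_u(y')$. The following is a coalition form of the test in [10, Theorem 3.1]. It holds for any domain.

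**Lemma 3.1.** *A function is $(n,n-h)$-DNCC if and only if, for every $H$ of size exactly $h$, no row determines a different row.*

**Proof.** The map $g$ in Definition 2.1 exists exactly when $f_{u'}$ determines $f_u$. It remains to handle smaller coalitions. Suppose one succeeds, and choose $y^*$ with $f_u(y^*)\ne f_{u'}(y^*)$. Enlarge it to $n-h$ parties, giving the new members their coordinates of $y^*$ as both true input and report. The enlarged coalition succeeds with the same $g$. □

**Lemma 3.2.** *Let $f$ be $(n,n-h)$-DNCC.*

*(a) The function takes at most $m^m$ values. If it is a filter, it takes at most $(L+1)^{L+1}$ values.*

*(b) If $f$ is nonconstant, no row with $|H|=h$ is constant.*

*(c) If $f$ is nonconstant and monotone, it takes more than $n/h$ values.*

**Proof.** Each row partitions $D^H$ into level sets. Rows with the same partition determine each other and so are equal. An $m$-element set has at most $m!$ partitions, and each row takes at most $m$ values. Since $m\cdot m!\le m^m$, the first bound in (a) follows. The rows of a filter are functions of the honest sum, so $L+1$ can replace $m$.

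A constant row is determined by every row. All rows must then equal it, which proves (b).

For (c), choose $\lfloor n/h\rfloor$ disjoint groups of $h$ parties. Start at the zero input and raise all inputs of one group at a time to $q$. By (b) and monotonicity, each step strictly increases $f$. □

**Theorem 3.3.** *If a nonconstant monotone function is $(n,n-h)$-DNCC, then $n<h\,m^m$. In particular, for all $n$ above an absolute constant,*
$$B>\log\log n-\log\log\log n .$$

**Proof.** The first inequality follows from Lemma 3.2(a) and (c). Since $h\le B$, it gives $\log n<B2^B+\log B$. The right side increases with $B$. Put $\lambda=\log\log n$. At $B=\lambda-\log\lambda$, the right side is at most
$$\log n-(\log\lambda)\left(\frac{\log n}{\lambda}-1\right),$$
which is less than $\log n$ for large $n$. □

For one honest party, a finer argument gives the correct order of magnitude. The *jump set* of a nondecreasing function $\psi$ on $\{0,\dots,L\}$ is $\{j\ge1:\psi(j)>\psi(j-1)\}$. Level sets of such functions are intervals. Hence one determines another exactly when its jump set contains the other's.

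**Theorem 3.4.** *If a nonconstant monotone function on $\{0,\dots,q\}^n$ is $(n,n-1)$-DNCC, then $n\le15\cdot2^q/q^{3/2}$.*

**Proof.** The row of party $i$ at a point $x$ is obtained by varying $x_i$ and fixing the other coordinates. By Lemma 3.1, distinct rows of $i$ have incomparable jump sets. Each party therefore has at most $2^q/\sqrt q$ distinct rows.

Start at $x^0=(0,\dots,0)$. For $j=0,\dots,n-2$, choose, among the coordinates that are still zero, one whose row at $x^j$ has the most jumps. Raise it to $q$, one unit at a time, and call the result $x^{j+1}$. Let $i$ be the party that is never chosen, and let $J_j$ be the jump set of its row at $x^j$.

Coordinate $i$ is zero along this entire path. Thus points of the path with different values of $f$ give different rows of $i$. By Lemma 3.2(b), the values $f(x^j)$ strictly increase, so the sets $J_0,\dots,J_{n-2}$ are distinct. By the greedy choice, $f$ increases at least $|J_j|$ times between $x^j$ and $x^{j+1}$. Counting rows of $i$ gives
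$$1+\sum_{j=0}^{n-2}|J_j|\le \frac{2^q}{\sqrt q}.$$

It follows that at most $4\cdot2^q/q^{3/2}$ of the sets $J_j$ have size at least $q/4$. By Hoeffding's inequality, at most $2^qe^{-q/8}$ subsets of $\{1,\dots,q\}$ have size below $q/4$. The maximum of $q^{3/2}e^{-q/8}$ occurs at $q=12$ and is less than 10. Hence $n-1\le14\cdot2^q/q^{3/2}$, and $2^q\ge q^{3/2}$ completes the proof. □

### 3.1 Words with Incomparable Windows

The jump sets of the rows of a monotone filter are sliding windows of one binary word. To match Theorem 3.4, we need these windows to form an antichain within a constant factor of the largest possible size. We compare binary strings coordinatewise, and the *weight* of a string is its number of ones.

**Lemma 3.5.** *Let $b\ge4$ be even and $r=\lceil\log b\rceil+1$. There is a binary sequence $(z_i)_{i\in\mathbb Z}$ of period $N\ge\frac12\binom b{b/2}$ such that the strings $Z_i=z_{i+1}\cdots z_{i+b}$ are distinct over one period, have weight $b/2-1$ or $b/2$, and contain no $r$ consecutive ones.*

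**Proof.** Call a string of length $b$ *admissible* if it has one of these two weights and has no $r$ cyclically consecutive ones. A uniform string of weight $b/2$ has ones in $r$ given positions with probability at most $2^{-r}\le1/(2b)$. By a union bound, at least half of the strings of weight $b/2$ are admissible.

Regard each admissible string as a directed edge from its first $b-1$ bits to its last $b-1$ bits. Rotation matches the edges entering a vertex with those leaving it, so each connected component has an Euler circuit. Rotations of an admissible string lie in the same component. So do two admissible strings that differ in one position, because they share their initial vertex after that position is rotated to the end.

We show that every admissible string $x$ of weight $b/2$ lies in the component of the two alternating strings. Let $E$ be its set of even positions holding zero and $O$ its set of odd positions holding one. Then $|E|=|O|$. If $x$ is not alternating, $E$ is a nonempty proper subset of the even positions. It therefore has at least $|E|+1$ neighbors on the cycle of positions, and some $e\in E$ has a neighbor holding zero.

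If the other neighbor of $e$ holds one, clear that bit. Otherwise clear any bit of $O$. Then set bit $e$. The new one is isolated, so both steps preserve admissibility, and $|E|$ decreases. Repeating this reaches an alternating string.

An Euler circuit of this component gives the required sequence. □

**Theorem 3.6.** *For every $L\ge13$ there is a binary word $w_1w_2\cdots$ of period $W\ge2^{L-12}/\sqrt L$ such that every window of length $L$ contains a one, and*
$$w_{a+1}\cdots w_{a+L}\le w_{a'+1}\cdots w_{a'+L}\quad\text{implies}\quad a\equiv a'\pmod W .$$

**Proof.** Let $L_b=b+\lceil\log b\rceil+7$. Since $L_4=13$ and $L_{b+2}-L_b\le3$, there is an even $b\ge4$ with $L-2\le L_b\le L$. It suffices to treat windows of length $L_b$, since they are prefixes of the windows of length $L$.

Take $r$, $N$ and $Z_i$ from Lemma 3.5. Let $\tau_i$ be the bit that gives $Z_i\tau_i$ weight $b/2$, and put $k=r+2$. Define the frames
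$$F_i=\tau_{i+1}\,0\,1^k\,0\,Z_i,$$
each of length $P=b+k+3=L_b-1$. We call $1^k$ the *marker*. Concatenate the frames in decreasing order:
$$w=F_0F_{-1}F_{-2}\cdots .$$
This word has period $W=NP$. Using $\binom b{b/2}\ge2^b/\sqrt{2b}$ and $b2^b\ge2^{L_b-8}$, we obtain
$$W\ge\frac{b\,2^{b-1}}{\sqrt{2b}}\ge\frac{2^{L-11}}{\sqrt{2L}}\ge\frac{2^{L-12}}{\sqrt L}.$$

Let $V(i,j)$ be the window of length $P+1$ starting at position $j$ of $F_i$. It ends at position $j$ of $F_{i-1}$. Join its ends to form a cycle. Read from the first bit of $F_{i-1}$, this cycle is
$$
\begin{array}{ll}
\tau_i\,\tau_{i+1}\,0\,1^k\,0\,Z_i & \text{if } j=1,\\
\tau_i\,0\,0\,1^k\,0\,Z_i & \text{if } j=2,\\
\tau_i\,0\,1^{k+1}\,0\,Z_i & \text{if } 3\le j\le k+2,\\
\tau_i\,0\,1^k\,0\,0\,Z_i & \text{if } j=k+3,\\
\tau_i\,0\,1^k\,0\,z_i\,Z_i & \text{if } j\ge k+4.
\end{array}\tag{1}
$$
For the last line, write $j=k+3+c$. The window contains $z_{i+c}\cdots z_{i+b}$ from $F_i$ and $z_i\cdots z_{i+c-1}$ from $F_{i-1}$, and these join to form $z_iZ_i$.

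In every line of (1), the part outside the marker and its adjacent zeros consists of $Z_i$ and at most two further bits. Its runs of ones have length at most $r+1=k-1$. Thus the marker is the only maximal cyclic run of at least $k$ ones.

Let $K_j\subseteq\{1,\dots,P+1\}$ be the set of window positions occupied by this run. In the third line of (1), $K_j$ has $k+1$ elements and contains both ends of the window. In the other lines, it has $k$ elements and contains neither end. In cyclic order the run starts at position $4-j$ if $j\le2$, and at position $P+4-j$ otherwise. Hence $K_j$ determines $j$.

Now suppose $V(i,j)\le V(i',j')$. A cyclic run of ones in the first window is also present in the second, so $K_j\subseteq K_{j'}$. A proper inclusion would put $k$ interior positions into a set having only $k-1$ interior positions. Therefore $K_j=K_{j'}$ and $j=j'$.

By (1), the bits of $Z_i\tau_i$ occupy window positions that depend only on $j$. It follows that $Z_i\tau_i\le Z_{i'}\tau_{i'}$. Both strings have weight $b/2$, so they are equal, and $i\equiv i'\pmod N$. The two windows therefore start at the same position modulo $W$. □

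By Sperner's theorem, no word with this property can have $W>2^L/\sqrt L$.

## 4 Analyzing Data Analysis Tasks with Bounded Inputs

We next revisit two tasks that are $(n,n-1)$-DNCC on the unbounded domains of [10].

### 4.1 The Mean with Private Sample Sizes

Party $i$ holds $C_i$ binary records, of which $Y_i$ equal one. Its input is the integer pair $(Y_i,C_i)$, where $1\le C_i\le q$ and $0\le Y_i\le C_i$. The output is the exact value of $\mu=\sum Y_i/\sum C_i$.

**Theorem 4.1.** *Let $q\ge2$, $L=hq$ and $M=(n-h)q$.*

*(a) If $L-1<2\sqrt M$, then $\mu$ is not $(n,n-h)$-DNCC.*

*(b) If $L-30\sqrt L\ge2\sqrt M$, then $\mu$ is $(n,n-h)$-DNCC.*

**Proof.** The possible honest totals are exactly the integer pairs $(a,\ell)$ with $h\le\ell\le L$ and $0\le a\le\ell$.

For (a), let the coalition hold totals $(0,M-1)$ and report $(0,M)$. This changes the output whenever $a>0$. An output of zero is correct, so it suffices to show that a positive output determines $(a,\ell)$.

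Suppose two different honest totals give the same positive output $e/d$, in lowest terms. Then $(a,M+\ell)=k(e,d)$ and $(a',M+\ell')=k'(e,d)$ for integers $k$ and $k'$, and we may assume $k'>k$. Put $v=d-e$. We have $kv=M+\ell-a\ge M$, and so
$$\ell'=k'd-M\ge(k+1)d-kv=(k+1)e+v\ge k+v+1\ge2\sqrt M+1>L,$$
a contradiction.

For (b), suppose the row of the reported totals $(A,T)$ determines the row of the true totals $(A^*,T^*)$. We show that the totals are equal.

*Step 1: a collision gives a linear equation.* Suppose integers $k\ge1$ and $d\ge2$ are such that $\ell=kd-T$ satisfies
$$\max(h,k)\le\ell\le L-d.\tag{2}$$
The interval $[A,A+\ell]$ lies in $[0,kd]$ and contains a multiple of $k$. If it contains $0$, it contains $k$, and if it contains $kd$, it contains $k(d-1)$. Hence it contains $ke$ for some integer $e$ with $0<e<d$.

The honest totals $(ke-A,\ell)$ and $(ke-A+e,\ell+d)$ are both possible. Both give the announced output $e/d$, so their true outputs must agree:
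$$\frac{ke+A^*-A}{kd+T^*-T}=\frac{ke+A^*-A+e}{kd+T^*-T+d}.$$
This simplifies to
$$A^*-A=\frac ed\,(T^*-T).\tag{3}$$

*Step 2: two consecutive values of $d$ satisfy (2).* We use the classical device of a difference of squares. Let
$$X=T+\lceil L/2\rceil,\qquad s=\lceil\sqrt X\rceil+1,\qquad r=s^2-X .$$
Then $1\le r<4s$. For each $j\in\{\lfloor\sqrt r\rfloor-1,\lfloor\sqrt r\rfloor\}$, put $k=s-j$ and $d=s+j$. We have $0\le j\le2\sqrt s$ and $0\le r-j^2\le8\sqrt s$. In particular $d\ge2$, and $k\ge1$ because $kd=X+r-j^2>0$.

Since $T\le M$, the hypothesis gives
$$s\le\sqrt M+\sqrt L+2\le L/2-12\sqrt L .$$
Therefore $\ell=\lceil L/2\rceil+r-j^2\ge L/2\ge\max(h,k)$, where we used $q\ge2$. Also
$$\ell+d\le (L+1)/2+s+10\sqrt s\le L .$$
Thus (2) holds for both choices of $j$.

The two resulting fractions $e/d$ lie strictly between 0 and 1 and have coprime denominators, so they differ. The two equations (3) force $T^*=T$ and $A^*=A$. Lemma 3.1 completes the proof. □

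With one honest party, the largest tolerable number of parties is therefore $q/4+O(\sqrt q)$. For fixed $q\ge2$, the least sufficient $h$ is $(2+o(1))\sqrt{n/q}$.

### 4.2 Association Rule Mining

Suppose each party holds $q$ transactions, of which $x_i$ contain a given item set. The support test is the predicate $\sum x_i\ge\theta$, where $0<\theta\le nq$. It is nonconstant and monotone and takes two values. By Lemma 3.2(c), it can be $(n,n-h)$-DNCC only if $h>n/2$.

The obstruction is the coalition version of domination in [12]: a large coalition can hold inputs that fix the answer. The guarantee of [10, Theorem 4.8] thus depends on the honest excess support being unbounded.

## 5 Releasing the Sum in an Incentive Compatible Way

The exact sum does not resist even one liar [10, Theorem 4.5]. We now show that small changes to it tolerate far more collusion than the tasks of Section 4.

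### 5.1 Monotone Filters

**Theorem 5.1.** *Let $L=hq$.*

*(a) If a nonconstant monotone filter is $(n,n-h)$-DNCC, then $nq\le2^{L+1}/\sqrt L$.*

*(b) If $nq\le2^{L-12}/\sqrt L$, there is a nonconstant monotone $(n,n-h)$-DNCC filter. Its error is less than $L$ and is $O(\log(nq))$.*

**Proof.** A coalition with sum $a\in\{0,\dots,nq-L\}$ has the row $j\mapsto\varphi(a+j)$, where the honest sum $j$ ranges over $\{0,\dots,L\}$.

For (a), suppose the rows for $a<a'$ are equal. Then
$$\varphi(a+j)\le\varphi(a+j+1)\le\varphi(a'+j)=\varphi(a+j)$$
for all $j<L$. The row is constant, contrary to Lemma 3.2(b). Hence all $nq-L+1$ rows are distinct, and their jump sets form an antichain. Sperner's theorem gives $nq\le2^L/\sqrt L+L\le2^{L+1}/\sqrt L$.

For (b), let $L'$ be the least positive integer with $nq\le2^{L'-12}/\sqrt{L'}$. Then $13\le L'\le L$ and $L'=O(\log(nq))$. Take the word $w$ of Theorem 3.6 for windows of length $L'$, and round down to its ones:
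$$\varphi(s)=\max\bigl(\{0\}\cup\{j: 1\le j\le s,\ w_j=1\}\bigr).$$
Every window of length $L'$ contains a one, so this filter is nonconstant and has error less than $L'$.

The jump set of row $a$ has indicator vector $w_{a+1}\cdots w_{a+L}$. If row $a'$ determines row $a$, Theorem 3.6 applied to the first $L'$ bits gives $a\equiv a'\pmod W$. Since $0\le a,a'<nq\le W$, we have $a=a'$. Now apply Lemma 3.1. □

For $h=1$, part (b) matches Theorem 3.4 up to a constant factor. Against $n-1$ colluders, a rounded sum therefore supports as many parties, up to that factor, as any nonconstant monotone function.

### 5.2 Arbitrary Filters

Without monotonicity, level sets need not be intervals, and many more rows are possible.

**Theorem 5.2.** *Let $L=hq$.*

*(a) An $(n,n-h)$-DNCC function with error at most $\Delta$ satisfies $nq+1\le(2\Delta+1)m^m$. For a filter, $m$ can be replaced by $L+1$.*

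*(b) For each $0<\varepsilon<1$ and all sufficiently large $L$, if $nq\le L^{(1-\varepsilon)L}$, there is an $(n,n-h)$-DNCC filter with error at most $\varepsilon L$.*

**Proof.** One output value is within $\Delta$ of at most $2\Delta+1$ integers. Thus (a) follows from Lemma 3.2(a).

For (b), fix an integer $c\ge2$ with $2/(c+1)<\varepsilon$. Put
$$b=\left\lfloor\frac{L}{c(c+1)}\right\rfloor-2,\qquad \ell=c+1+cb\le\frac L{c+1}.$$
Let $K$ be the number of partitions of $cb$ points into blocks of size $c$. Counting only those in which every block meets each of $c$ fixed groups of size $b$ gives $K\ge(b!)^{c-1}$. Consequently,
$$\log K^c\ge\left(\frac{c-1}{c+1}-o(1)\right)L\log L,$$
so $K^c\ge nq$ for large $L$.

Take a de Bruijn sequence of order $c$ over these $K$ partitions [14]. It has period $K^c$, and every string of $c$ symbols occurs exactly once per period. Cut the nonnegative integers into consecutive *tiles* of length $\ell$. In each tile, make the first $c+1$ points a block, called its marker. Partition the remaining points according to the corresponding symbol of the sequence. Let $\varphi(s)$ be the least element of the block containing $s$. The error is less than $\ell\le\varepsilon L$.

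Suppose row $a'$ determines row $a$. The interval $[a',a'+L]$ contains $c$ complete consecutive tiles. Every block of these tiles, translated by $a-a'$, must lie within a block. A marker fits only into another marker, so $a\equiv a'\pmod\ell$. Each block of size $c$ is then translated onto a block of size $c$.

Hence the same $c$ consecutive symbols occur at both locations, and $a\equiv a'\pmod{\ell K^c}$. As $0\le a,a'<K^c$, we conclude that $a=a'$. □

### 5.3 Rounding with a Tie-Breaking Rule

A filter distinguishes at most $hq+1$ classes among the $(q+1)^h$ honest inputs. To use all of them, we round the sum to the nearest even integer and break ties using additional linear functions of the inputs. Only the rounded value is announced.

**Theorem 5.3.** *If $m=(q+1)^h\ge600\,h\log(2nq)$, there is a nonconstant monotone $(n,n-h)$-DNCC function $f$ with error at most 1. Moreover, suppose a coalition of at most $n-h$ parties holds $u$ and reports $u'$, where $f_u\ne f_{u'}$. Then every rule for recovering $f(u,y)$ from $f(u',y)$ fails on at least a $1/72$ fraction of the inputs $y$.*

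**Proof.** Choose a prime $p$ with $nq<p\le2nq$, and define
$$\sigma(x)=\sum_{i=1}^n x_i\,(1,i,\dots,i^{h-1})\in\mathbb F_p^h .$$
The first coordinate determines the integer $s=\sum x_i$. Any $h$ of the coefficient vectors form an invertible Vandermonde matrix. Therefore $\sigma$ is injective when $h$ inputs vary and the others are fixed.

Choose independent uniform signs $\xi(\alpha)\in\{-1,1\}$ for $\alpha\in\mathbb F_p^h$, and set
$$f(x)=\begin{cases}s&\text{if $s$ is even},\\ s+\xi(\sigma(x))&\text{if $s$ is odd}.\end{cases}$$
For every choice of signs the error is at most 1, and raising an input by one cannot decrease $f$. The function takes both values 0 and 2.

Fix $H$ of size $h$. The row $f_u$ depends only on $\alpha=\sigma(u,0)$. Consider $u$ and $u'$ with different vectors $\alpha$ and $\alpha'$. Choose $i\in H$, let $\mathbf e_i$ be its unit vector, and form the disjoint pairs $\{y,y+\mathbf e_i\}\subseteq D^H$ with $y_i$ even and $y_i<q$. There are at least $m/3$ pairs. Call a pair a *witness* if $f_{u'}$ is constant on it and $f_u$ is not. Every recovery rule fails on at least one member of each witness.

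Under $u$, exactly one member of a pair gives an odd total. Call its value of $\sigma$ the *$u$-index* of the pair. The row $f_u$ is constant on the pair exactly when the sign at this index rounds toward the other member. Define the $u'$-index in the same way. There are two cases.

*Case 1: the indices differ.* The two signs are independent, so the pair is a witness with probability $1/4$.

*Case 2: the indices coincide.* Since $\alpha\ne\alpha'$, they come from different members of the pair. The sign that makes $f_{u'}$ constant on the pair then makes $f_u$ nonconstant on it. The pair is a witness with probability $1/2$.

By injectivity, different pairs have different $u$-indices, and also different $u'$-indices. Each pair thus shares an index with at most two other pairs. We can greedily choose at least $m/9$ pairs, no two of which share an index. Their witness events are independent, and the expected number of witnesses is at least $m/36$. By the Chernoff bound, fewer than $m/72$ witnesses occur with probability at most $e^{-m/288}$.

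There are fewer than $p^{3h}$ triples $(H,\alpha,\alpha')$. The hypothesis gives $m\ge600h\log p>864h\ln p$, so $p^{3h}e^{-m/288}<1$. Some choice of signs therefore gives at least $m/72$ witnesses for every triple. This proves the failure bound for coalitions of size $n-h$.

For a smaller coalition, $f_u\ne f_{u'}$ again implies $\alpha\ne\alpha'$. Fix the inputs of all but $h$ honest parties. This adds the same vector to $\alpha$ and $\alpha'$, so they remain different and the bound applies. Averaging over the fixed inputs gives the stated bound, which implies that $f$ is DNCC. □

**Corollary 5.4.** *For all $n$ above an absolute constant, the conclusion of Theorem 5.3 holds whenever $B\ge\log\log n+\log\log\log n+10$.*

**Proof.** Since $h\le B$ and $\log q\le B$, it suffices that
$$\frac{2^B}{B(\log n+B+1)}\ge600 .$$
The left side increases with $B$ for $B\ge3$. At the stated value of $B$, it tends to 1024 as $n\to\infty$. □

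## 6 Conclusion and Future Work

On a bounded domain of counts, no nonconstant monotone function can be $(n,n-1)$-DNCC once $n$ exceeds order $2^q/q^{3/2}$, and a rounded sum reaches this order. For larger $n$, a doubly logarithmic number of honest input bits is necessary and sufficient. Table 2 collects the thresholds.

**TABLE 2. Collusion Thresholds with Bounded Inputs**

| Task or best function in the class | Largest $n$ for $h=1$, as $q\to\infty$ | Least $h$ for fixed $q$, as $n\to\infty$ |
|---|---|---|
| Support test | impossible for $n\ge2$ | more than $n/2$ required |
| Exact mean, private sizes, $q\ge2$ | $(\frac14+o(1))q$ | $(2+o(1))\sqrt{n/q}$ |
| Nonconstant monotone filter | $\Theta(2^q/q^{3/2})$ | $\frac1q(\log n+\frac12\log\log n)+O(1)$ |
| Filter with error at most $hq$ | $q^{(1+o(1))q}$ | $(1+o(1))\frac{\log n}{q\log\log n}$ |
| Nonconstant monotone function | $\Theta(2^q/q^{3/2})$ | $(1+o(1))\frac{\log\log n}{\log(q+1)}$ |

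Two gaps remain. We have not determined the constant in Theorem 3.6, and we do not know whether sliding windows can attain a $1-o(1)$ fraction of Sperner's bound. Also, Theorem 3.3 and Corollary 5.4 differ by about $2\log\log\log n$ bits. The second gap resembles a question discussed by Pudlák and Rödl [11], on extractors for bit-fixing sources with fewer than $\log\log n$ free bits.

## References

[1] I. Ashlagi, A. Klinger, and M. Tennenholtz, "K-NCC: Stability Against Group Deviations in Non-Cooperative Computation," *Proc. WINE*, pp. 564-569, 2007.

[2] J.M. Berger, "A Note on Error Detection Codes for Asymmetric Channels," *Information and Control*, vol. 4, pp. 68-73, 1961.

[3] R. Berkowitz and S. Kopparty, "Robust Positioning Patterns," *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2016.

[4] A. Blanca and A.P. Godbole, "On Universal Cycles for New Classes of Combinatorial Structures," arXiv:1008.2251.

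[5] S. Brânzei, C. Orlandi, and G. Yang, "Sharing Information with Competitors," arXiv:1809.10637.

[6] Y.M. Chee, D.T. Dao, H.M. Kiah, S. Ling, and H. Wei, "Robust Positioning Patterns with Low Redundancy," arXiv:1912.13301.

[7] G. Cohen and I. Shinkar, "Zero-Fixing Extractors for Sub-Logarithmic Entropy," *Proc. ICALP*, 2015.

[8] Y. Gafni and M. Tennenholtz, "Long-Term Data Sharing under Exclusivity Attacks," *Proc. ACM Conf. Economics and Computation*, 2022, arXiv:2201.09137.

[9] E.N. Gilbert, "Synchronization of Binary Messages," *IRE Trans. Information Theory*, vol. 6, pp. 470-477, 1960.

[10] M. Kantarcioglu and W. Jiang, "Incentive Compatible Privacy-Preserving Data Analysis," *IEEE Trans. Knowledge and Data Eng.*, vol. 25, no. 6, 2013, doi:10.1109/TKDE.2012.61.

[11] P. Pudlák and V. Rödl, "Extractors for Small Zero-Fixing Sources," arXiv:1904.07949.

[12] Y. Shoham and M. Tennenholtz, "Non-Cooperative Computation: Boolean Functions with Correctness and Exclusivity," *Theoretical Computer Science*, vol. 343, pp. 97-113, 2005.

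[13] E. Sperner, "Ein Satz über Untermengen einer endlichen Menge," *Mathematische Zeitschrift*, vol. 27, pp. 544-548, 1928.

[14] T. van Aardenne-Ehrenfest and N.G. de Bruijn, "Circuits and Trees in Oriented Linear Graphs," *Simon Stevin*, vol. 28, pp. 203-217, 1951.
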